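# Beyond Stability: The Sharp Dependence of Generalization on Nonuniformity

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonuniformity, the magnitude of the gradient noise along the training trajectory, is known to bound the expected generalization gap of SGD. However, the underlying stability argument costs a factor exponential in the smoothness times the total learning rate. In this paper, we show that this factor can be replaced by one that depends only on the sampling and is of order $e^{E/2}$ after $E$ epochs. Specifically, we use the examples that SGD has not yet sampled as a test set, whose disagreement with the training set is controlled by the nonuniformity. Combining this with a stability estimate that is quadratic in the noise gives a bound for all smooth Lipschitz losses and all learning rates. Furthermore, for constant learning rates we prove a matching lower bound. It determines the worst-case gap at a given nonuniformity, up to constant factors, for any fixed number of epochs. It also covers arbitrarily long runs when the batches are small and the relative noise is at least $n^{-1/2}$, where $n$ is the sample size. Finally, we show that the improvement fails under random reshuffling.

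## 1 Introduction

The agreement among per-example gradients is a natural explanation of why SGD generalizes (Chatterjee and Zielinski 2022). Zhou et al. (2026) measure it by the trace of the gradient covariance matrix $C(\theta)$, which they call nonuniformity. For $\gamma$-Lipschitz and $\beta$-smooth losses, their main theorem gives

$$|\mathrm{gap}_T|\le\sum_{t=1}^T c_T\,\eta_t\sqrt{\mathrm{Tr}[C(\theta_{t-1})]}.\tag{1}$$

Their statement leaves $c_T$ unspecified. The standard stability recursion (Hardt, Recht, and Singer 2016) yields weights proportional to $\frac\gamma n\prod_{k>t}(1+\beta\eta_k)$. With polynomially small noise, such a bound becomes uninformative once $\beta\sum_t\eta_t$ exceeds a multiple of $\log n$. This can happen within a small fraction of one epoch.

Several works make the analysis data dependent. Kuzborskij and Lampert (2018) and Zhou, Liang, and Zhang (2018) use the gradient variance, but need rapidly decaying learning rates for nonconvex losses. Lei and Ying (2020) replace the Lipschitz constant by the training loss. Other bounds avoid the exponential factor by using information about the population: Neu et al. (2021) need its gradient variance and sensitivity, and Fu et al. (2023) assume that its gradient is dominated by the training gradient. As for tightness, Zhang et al. (2022) prove exponential lower bounds on uniform stability, which do not imply lower bounds on the gap. Nikolakakis, Karbasi, and Kalogerias (2023) bound the gap from below for convex or non-Lipschitz losses. To our knowledge, it has remained unknown how much generalization a given level of nonuniformity guarantees.

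In this paper, we answer this question through the examples that SGD has not yet sampled. Treating them as test data is the out-of-bag idea of Breiman (1996), and Hardt, Recht, and Singer (2016) use the waiting time before an example is first drawn. Our observation is that these examples also enter $\mathrm{Tr}[C(\theta)]$, so small nonuniformity forces their loss to follow the training loss. We make three contributions.

- We strengthen (1) under the same assumptions (Theorem 1). One special case is quadratic in the noise. Another has no factor exponential in $\beta$.
- We prove a matching lower bound, which gives a formula for the worst-case gap at a prescribed nonuniformity (Theorem 2).
- We show that under random reshuffling, small nonuniformity stops being protective shortly after the first epoch (Proposition 1).

## 2 Preliminaries

### 2.1 Notations

Let $\mathcal S=(z_1,\dots,z_n)$ be drawn i.i.d. from $\mathcal D$, and let $\ell_i=\ell(\cdot,z_i)$. For nonempty $U\subseteq[n]$, put $L_U=\frac1{|U|}\sum_{i\in U}\ell_i$. The training loss is $L_{\mathcal S}=L_{[n]}$ and the population loss is $L_{\mathcal D}$. We write $X\lesssim Y$ if $X$ is at most a constant times $Y$, and $X\asymp Y$ if also $Y\lesssim X$. Constants are absolute unless stated otherwise.

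### 2.2 Stochastic Gradient Descent

Fix $1\le b<n$. The batches $B_1,B_2,\dots$ are independent uniform $b$-subsets of $[n]$, independent of $\mathcal S$. Given a deterministic $\theta_0\in\mathbb R^d$ and deterministic learning rates $\eta_t>0$, set

$$\theta_t=\theta_{t-1}-\eta_t\nabla L_{B_t}(\theta_{t-1}),\qquad \mathrm{gap}_t=\mathbb E[L_{\mathcal D}(\theta_t)-L_{\mathcal S}(\theta_t)].$$

We take $\ell(\theta_0,\cdot)$ to be integrable, so $\mathrm{gap}_0=0$. The covariance of the mini-batch gradient satisfies

$$\mathrm{Tr}[C(\theta)]=\frac{n-b}{b(n-1)}\,\hat\sigma(\theta)^2,\qquad \hat\sigma(\theta)^2=\frac1n\sum_{i=1}^n\|\nabla\ell_i(\theta)-\nabla L_{\mathcal S}(\theta)\|^2 .$$

We measure the nonuniformity at step $t$ by $\sigma_t=(\mathbb E\,\hat\sigma(\theta_t)^2)^{1/2}$, and we read the random right side of (1) in the same mean-square sense.

### 2.3 Unsampled Examples

Let $U_s=[n]\setminus(B_1\cup\dots\cup B_s)$, and put

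$$q_s=(1-b/n)^s,\qquad p_s=1-q_s,\qquad \omega_s=\Pr(|U_s|<nq_s/2).$$

Two given indices both miss a batch with probability at most $(1-b/n)^2$, so $\mathrm{Var}|U_s|\le np_sq_s$. The inequalities of Markov and Chebyshev give

$$\omega_s\le\min\Big\{2p_s,\ \frac{4p_s}{nq_s}\Big\}.\tag{2}$$

## 3 Nonuniformity and the Generalization Gap

We use only the first assumption of Zhou et al. (2026), which implies their second.

**Assumption 1.** *For every $z$, the function $\ell(\cdot,z)$ is $\gamma$-Lipschitz and its gradient is $\beta$-Lipschitz.*

The set $U_s$ is an exact test set until step $s$. The next quantity is the cost of continuing to use it until step $t$.

**Definition 1.** *Given $s$ and $t$, let $P_{k,t}=\prod_{j=k+1}^t(1+\beta\eta_j)$, $\nu_k=\min\{\gamma,\sigma_k\sqrt{2/q_s}\}$ and $a_k=\eta_kP_{k,t}\nu_{k-1}$. Define*

$$A=\frac1n\sum_{s<k\le t}a_k,\qquad V=\frac1{nb}\sum_{s<k\le t}a_k^2,$$

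$$\Phi_{s,t}=\min\{4\gamma A,\ 8\nu_tA+48\beta(A^2+V)\}.$$

*In particular, $\Phi_{s,t}=0$ for $t\le s$.*

**Theorem 1.** *Under Assumption 1, for all integers $s\ge0$ and $0\le t_0<t$,*

$$|\mathrm{gap}_t-\mathrm{gap}_{t_0}|\le\gamma\sum_{k=t_0+1}^t\eta_kM_{s,k}+\Phi_{s,t}+\Phi_{s,t_0},$$

*where*

$$M_{s,k}=\min\Big\{2\gamma p_s,\ \sigma_{k-1}\sqrt{2p_s/q_s}+\beta\gamma\eta_kp_s\Big\}+2\gamma\omega_s .$$

Appendix A.1 contains the proof.

**Remark 1.** Taking $s=t_0=0$ gives $|\mathrm{gap}_T|\le\Phi_{0,T}$. The first entry of this minimum is at most $\frac{4\sqrt2\gamma}n\sum_t\eta_tP_{t,T}\sigma_{t-1}$, which recovers (1) with explicit weights. The second entry is bounded by a quadratic expression in the noise that does not involve $\gamma$.

At the other extreme, we apply Theorem 1 with $s=t$ and $t_0=t-1$, and sum over $t$.

**Corollary 1.** *Under Assumption 1,*

$$|\mathrm{gap}_T|\le\sum_{t=1}^T\gamma\sqrt{\frac{2p_t}{q_t}}\;\eta_t\sigma_{t-1}+\gamma^2\sum_{t=1}^T\eta_t(\beta\eta_tp_t+2\omega_t).\tag{3}$$

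**Remark 2.** The first sum has the form of (1), but its coefficients depend on neither the curvature nor the learning rates. For small batches, $p_t/q_t$ is about $e^E-1$ after $E=tb/n$ epochs. The product $P_{t,T}$ no longer appears, although SGD may be highly unstable.

## 4 The Worst Case at a Given Nonuniformity

We now show that Theorem 1 is sharp. Fix a constant learning rate $\eta\le1/\beta$ and a level $0<\sigma\le\gamma$.

**Definition 2.** *Let $\mathcal G$ be the supremum of $|\mathrm{gap}_T|$ over all dimensions, distributions, initial points and losses that satisfy Assumption 1 and have $\sigma_t\le\sigma$ for $0\le t\le T$.*

**Theorem 2.** *Suppose that one of the following holds:*

*(i) $Tb\le E_0n$ for a constant $E_0$;*

*(ii) $\sigma\ge\gamma/\sqrt n$ and $2b\log(e\gamma/\sigma)\le n\eta\beta$, with $T$ arbitrary.*

*Then, with $Q_t=(1+\eta\beta)^{T-t}$,*

$$\mathcal G\asymp\sum_{t=1}^T\eta\min\left\{\gamma^2p_t,\ \ \gamma\sigma\sqrt{\frac{p_t}{q_t}}+\eta\beta\gamma^2p_t,\ \ \frac{\sigma^2}n\Big(Q_t+\frac{\eta\beta}bQ_t^2\Big)\right\}.\tag{4}$$

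*The constants depend only on $E_0$ in case (i) and are absolute in case (ii).*

The proof is in Appendices A.2 and A.3.

**Remark 3.** The third entry of (4) is the stability cost, and it is the smallest only near the end of the run. The second entry shows that both the coefficient $\sqrt{p_t/q_t}$ and the term of order $\eta^2$ in (3) are necessary. When $\sigma\ll\gamma$, the second entry catches up with the noise-free first entry at $q_t\approx\sigma^2/\gamma^2$. Hence, in case (ii) with a small learning rate, low nonuniformity slows overfitting for about $2\log(\gamma/\sigma)$ epochs.

**Random Reshuffling.** The stability recursion gives the same bound for all data-independent batch schedules (Nikolakakis, Karbasi, and Kalogerias 2023). The guarantee provided by nonuniformity depends on the schedule.

**Proposition 1.** *Suppose instead that the first $s$ batches always cover $[n]$, and that $T\ge s+120\lceil1/(\eta\beta)\rceil$. Then there is a problem satisfying Assumption 1, with $\sigma_t\le\sigma$ for all $t\le T$, such that*

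$$\mathrm{gap}_T\gtrsim\frac{\gamma^2}\beta\log\Big(1+\Big(\frac{\sigma\eta\beta\,Q_s}{\gamma b}\Big)^2\Big).$$

The proof is in Appendix A.4.

**Example 1.** Let $\beta=\gamma=b=1$, $T=2n$, $\eta=n^{-3/4}$ and $\sigma=n^{-1/2}$. Bound (1) with the stability weights is $\exp((2+o(1))n^{1/4})$. Corollary 1 gives $O(n^{-1/4})$, and Theorem 2 shows that this is the exact order. With random reshuffling and the same parameters, the gap can be of order $n^{1/4}$.

## 5 Discussion and Conclusion

We have determined, in the ranges of Theorem 2, how much generalization follows from nonuniformity along the trajectory. Stability accounts only for the last steps of the run, and the unsampled examples account for the rest. Two questions remain.

**Long Runs Outside Case (ii).** Theorem 1 holds for all parameters. We have not matched it when the number of epochs grows and either the batches are large or $\sigma<\gamma/\sqrt n$.

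**Network Architecture.** Our hard instances have dimension exponential in $n$, and their losses are unbounded, as Assumption 1 permits. Specific architectures may admit bounds smaller than (4).

## A Appendix

### A.1 Proof of Theorem 1

Fix $s$ and write $U,p,q$ for $U_s,p_s,q_s$. Let $\rho=|U|/n$ and $\Omega=\{\rho\ge q/2\}$. The following lemma uses a second-order expansion as in Lei and Ying (2020), applied to a centered loss.

**Lemma 1.** $\big|\mathbb E[\mathbf 1_\Omega(L_{\mathcal D}-L_U)(\theta_t)]\big|\le\Phi_{s,t}$.

*Proof.* On $\Omega$, draw $I$ uniformly from $U$ using fresh randomness. Write $\mathbb E_*[\cdot]=\mathbb E[\mathbf 1_\Omega\,\cdot]$ and $\|Z\|_*=(\mathbb E_*\|Z\|^2)^{1/2}$. Let $\theta'_k$ be the run with the same batches in which $z_I$ is replaced by an independent $z'\sim\mathcal D$. Put

$$\bar L=L_{[n]\setminus\{I\}},\qquad f=\ell_I-\bar L,\qquad f'=\ell(\cdot,z')-\bar L.$$

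Given $I$ and the batches, swapping $z_I$ with $z'$ preserves the law, exchanges the two runs and fixes $\bar L$. Also, $\theta'_t$ is then independent of $z_I$. Hence

$$\mathbb E_*(L_{\mathcal D}-L_U)(\theta_t)=\mathbb E_*[\ell_I(\theta'_t)-\ell_I(\theta_t)]=\mathbb E_*[f(\theta'_t)-f(\theta_t)].\tag{5}$$

Averaging over $I$ gives

$$\|(\nabla\ell_I-\nabla L_{\mathcal S})(\theta_k)\|_*^2\le\mathbb E_*[\hat\sigma(\theta_k)^2/\rho]\le2\sigma_k^2/q.\tag{6}$$

The function $f=\frac n{n-1}(\ell_I-L_{\mathcal S})$ is $2\gamma$-Lipschitz, so $\|\nabla f(\theta_k)\|_*\le2\nu_k$. By symmetry, the same bound holds for $\nabla f'(\theta'_k)$.

Let $\chi_k=\mathbf 1\{I\in B_k\}$, which is zero for $k\le s$. At step $k$, both runs apply the gradient step in which example $I$ is assigned the loss $\bar L$. This map is $(1+\beta\eta_k)$-Lipschitz. They also subtract $\frac{\eta_k}b\chi_k\nabla f(\theta_{k-1})$ and $\frac{\eta_k}b\chi_k\nabla f'(\theta'_{k-1})$, respectively. Therefore

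$$\|\theta'_t-\theta_t\|\le X:=\frac1b\sum_{s<k\le t}\eta_kP_{k,t}\chi_kY_k,$$

where $Y_k=\|\nabla f(\theta_{k-1})\|+\|\nabla f'(\theta'_{k-1})\|$ satisfies $\|Y_k\|_*\le4\nu_{k-1}$.

For $k>s$, the variable $\chi_k$ has mean $b/n$ and is independent of $(\mathcal S,z',I,B_1,\dots,B_{k-1})$. Thus $\mathbb E_*X\le4A$, and the middle expression in (5) is at most $4\gamma A$ in absolute value. Writing $\chi_k=b/n+(\chi_k-b/n)$ and using the orthogonality of martingale differences gives $\|X\|_*\le4A+4\sqrt V$.

Since $f$ is $2\beta$-smooth, the absolute value of (5) is also at most

$$\mathbb E_*[X\|\nabla f(\theta_t)\|]+32\beta(A^2+V).\tag{7}$$

To bound the first term, fix $k>s$ and draw $J$ uniformly from $B_k$. Let $B_k^+=B_k$ if $I\in B_k$, and otherwise obtain $B_k^+$ by replacing $J$ with $I$. By symmetry, $B_k^+$ is uniform among the $b$-sets containing $I$. If $\theta^+$ is the run on $\mathcal S$ with $B_k^+$ in place of $B_k$, then

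$$\mathbb E_*[\chi_kY_k\|\nabla f(\theta_t)\|]=\frac bn\,\mathbb E_*[Y_k\|\nabla f(\theta_t^+)\|].$$

The index $J$ is uniform on $[n]$ and independent of the past. So (6) and the Lipschitz bound give

$$\|\theta_t^+-\theta_t\|_*\le\frac{\eta_kP_{k,t}}b\|(\nabla\ell_I-\nabla\ell_J)(\theta_{k-1})\|_*\le\frac{2a_k}b.$$

Hence $\|\nabla f(\theta_t^+)\|_*\le2\nu_t+4\beta a_k/b$. By Cauchy–Schwarz, the first term of (7) is at most

$$\frac1n\sum_{s<k\le t}4a_k(2\nu_t+4\beta a_k/b)=8\nu_tA+16\beta V.\qquad\square$$

We now prove the theorem. For $0<\rho<1$ we have $L_U-L_{\mathcal S}=(1-\rho)(L_U-L_{U^c})$. This function is $2\gamma(1-\rho)$-Lipschitz and $2\beta(1-\rho)$-smooth. The variance between two groups is at most the total variance, so $\rho(1-\rho)\|\nabla L_U-\nabla L_{U^c}\|^2\le\hat\sigma^2$. Thus

$$\|\nabla(L_U-L_{\mathcal S})\|\le\hat\sigma\sqrt{(1-\rho)/\rho}.$$

These bounds on $L_U-L_{\mathcal S}$ hold trivially when $\rho=1$. Since $\|\theta_k-\theta_{k-1}\|\le\gamma\eta_k$, on $\Omega$ step $k$ changes $L_U-L_{\mathcal S}$ by at most

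$$\gamma\eta_k\min\Big\{2\gamma(1-\rho),\ \hat\sigma(\theta_{k-1})\sqrt{2(1-\rho)/q}+\beta\gamma\eta_k(1-\rho)\Big\}.$$

Off $\Omega$, step $k$ changes $L_{\mathcal D}-L_{\mathcal S}$ by at most $2\gamma^2\eta_k$. By Cauchy–Schwarz and $\mathbb E(1-\rho)=p$, the expectations of these two contributions sum to at most $\gamma\eta_kM_{s,k}$. The remaining part of the gap is $\mathbf 1_\Omega(L_{\mathcal D}-L_U)$, which Lemma 1 bounds at times $t$ and $t_0$. $\square$

### A.2 The Hard Instances

Replacing $\ell(\theta,z)$ by $\frac\beta{\gamma^2}\ell(\gamma\theta/\beta,z)$, $\eta$ by $\eta\beta$ and $\sigma$ by $\sigma/\gamma$, we assume from now on that $\beta=\gamma=1$. Put

$$W=\lceil1/\eta\rceil,\qquad h=\frac b{n\eta},\qquad D_t=\frac{\sigma\eta}bQ_t,\qquad v_t=\max\Big\{\eta,\min\Big\{1,\frac\sigma{\sqrt{p_tq_t}}\Big\}\Big\}.$$

Then $1\le\eta W\le2$ and $\sigma\le v_t\le1$. If $h\le1/2$, then $h/2\le1-e^{-h}\le p_W\le2h$.

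**Lemma 2.** *If $h\le1/2$ and $W\le s\le T-120W$, then*

$$\text{(a)}\ \ \mathcal G\gtrsim p_s\,\sigma\min\{1,D_s\},\qquad\text{(b)}\ \ \mathcal G\gtrsim p_sv_s\log(1+D_s^2/v_s).$$

The loss below records the sampled examples and encodes the record as a direction. It then amplifies that direction without producing noise, and finally lowers the loss of the recorded examples. Using the iterate to identify the sample is familiar from nonsmooth convex lower bounds (Amir, Koren, and Livni 2021; Vansover-Hager, Koren, and Livni 2025). Our encoding is a tensor-product feature map, as in Stoudenmire and Schwab (2016).

*Proof.* **Step 1: The loss.** Let $z$ be uniform on $[N]$, where $N=2n$. The parameter is $\theta=(c,x,y)\in\mathbb R\times\mathbb R^N\times\mathbb R^{\{0,1\}^N}$, and $\theta_0=(-\eta(s-1)/2,0,0)$. The coordinate $c$ serves as a clock.

Fix a nondecreasing $C^2$ function $\psi$ that is $0$ on $(-\infty,0]$, is $1$ on $[4,\infty)$, and has $|\psi''|\le1/2$. Let $\epsilon>0$ be a small absolute constant and let $\delta=\epsilon\sigma\eta/b$. Steps 4 and 5 choose the following parameters:

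- an integer $T'\in[s+120W,T]$ and a number $r\in(0,1]$;
- a number $0<\kappa_0\le\min\{1,r(1+\eta)^{T'-s}\}$, which defines $\kappa=\epsilon e^{-118}\kappa_0/6$;
- a number $0<\zeta\le\kappa^2$;
- a function $\alpha(\xi)$, equal to $\frac\pi4+\frac12\arctan\xi$ or to $\frac\pi2\psi(4\xi)$.

We also use a $C^2$ function $g$ that vanishes on $(-\infty,0]$ and satisfies

$$0\le g(u)\le\zeta(1+u)\ \ (u\ge0),\qquad g(u)\ge\zeta u/2\ \ (u\ge4),\qquad|g'|\le K\zeta,\qquad|g''|\le K.\tag{8}$$

Here $K$ denotes absolute constants that do not depend on $\epsilon$. Unless stated otherwise, $g(u)=\zeta u\psi(u)$.

For $\varsigma\in\{0,1\}^N$, define

$$\Psi(x)_\varsigma=\prod_{j=1}^N(\sin\alpha(x_j))^{\varsigma_j}(\cos\alpha(x_j))^{1-\varsigma_j},$$

$$\pi_j(y)=\frac{\sum_\varsigma\varsigma_jy_\varsigma^2}{\|y\|^2},\qquad\Gamma_j(y)=\psi(8\|y\|-4)\,\pi_j(y),$$

with $\Gamma_j(0)=0$. Note that $\|\Psi(x)\|=1$.

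Let $H(y)=\|y\|^2/2$ for $\|y\|\le1/2$ and $H(y)=\|y\|/2-1/8$ otherwise, and let $H_2(y)=2H(y/2)$. Put

$$\bar c=\eta(T'-s)/2-40\ge20,\qquad u=c-\bar c-4,\qquad w(c)=1-\psi(c-14)+\psi(c-\bar c).$$

The loss is

$$\ell(\theta,z)=-\frac c2-(1-w(c))H(y)-w(c)H_2(y)-\epsilon(F_1+F_2+F_3),$$

where

$$\begin{aligned}F_1&=\sigma^2\,(1-\psi(8c/\sigma))\arctan(x_z/\sigma),\\F_2&=r^2\,\psi(c-4)(1-\psi(c-10))\,\frac{\langle y,\Psi(x/r)\rangle}{\sqrt{r^2+\|y\|^2}},\\F_3&=g(u)\,\Gamma_z\Big(\frac y{\kappa(1+u)}\Big)\quad\text{for }u\ge0,\qquad F_3=0\quad\text{for }u<0.\end{aligned}$$

Only $F_1$ and $F_3$ depend on $z$.

**Step 2: Assumption 1 holds.** View $\Psi$ as a function of its $N$ angles. Its first partial derivatives are orthonormal, as are its mixed second derivatives indexed by $j<k$. Each pure second derivative equals $-\Psi$. Since $\alpha'$ and $\alpha''$ are bounded, the first two derivatives of $\Psi$ in $x$ have operator norm at most $K$.

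By homogeneity of $\pi_j$, we have $\|\nabla^k\Gamma_j(y)\|\le K(1+\|y\|)^{-k}$ for $k=0,1,2$. The chain rule, (8) and $\zeta\le\kappa^2\le1$ now give

$$\|\nabla F_1\|\le K\sigma,\quad\|\nabla F_2\|\le Kr,\quad\|\nabla F_3\|\le K\zeta/\kappa,\quad\|\nabla^2F_i\|\le K.\tag{9}$$

Both $H$ and $H_2$ are $\frac12$-Lipschitz, and their smoothness constants are $1$ and $\frac12$. Moreover, $0\le H-H_2\le\frac18$ and $\|\nabla(H-H_2)\|\le\frac14$. Since $w\ge0$ and $|w''|\le\frac12$, Taylor's formula gives $w'^2\le w\le1$. So, for small $\epsilon$,

$$-\partial_c\ell\in[\tfrac14,\tfrac34],\qquad\|\nabla\ell\|\le\sqrt{(5/8)^2+(1/2)^2}+K\epsilon\le1.$$

The gradient is locally Lipschitz, so it suffices to bound the Hessian almost everywhere. For $c\le14$ or $c\ge\bar c+4$ we have $w=1$, and the Hessian has norm at most $\frac12+K\epsilon\le1$. In between, all $F_i$ vanish. There the Hessian form in a direction $(\dot c,\dot y)$ has absolute value at most

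$$(1-\tfrac w2)\|\dot y\|^2+\tfrac12\sqrt w\,|\dot c|\|\dot y\|+\tfrac1{16}\dot c^2\le\|\dot y\|^2+\dot c^2.$$

**Step 3: The trajectory.** The following description holds for every sample and every batch sequence. Each step advances the clock by an amount in $[\eta/4,3\eta/4]$.

*Recording.* We have $c_{s-1}=0$ and $c_s=\eta/2$. The term $F_1$ only increases $x$, and only in the coordinates that occur in the current batch. Every value $j$ occurring in the first $s$ batches gets $x_j\ge\delta$. The term $F_1$ and its gradient vanish for $c\ge\sigma/2$, so it acts in at most $2\sigma/\eta$ further steps. If $\sigma\le\eta$, it acts in none.

*Encoding.* We have $y=0$ until $c>4$. If $y$ is a nonnegative multiple of $\Psi(x/r)$, then $\nabla_xF_2=0$, because $\|\Psi\|\equiv1$. At such a point,

$$\nabla_yF_2=\psi(c-4)(1-\psi(c-10))\,r\,(1+\|y\|^2/r^2)^{-3/2}\,\Psi(x/r).$$

Hence $x$ stays fixed from now on. Until $u\ge0$, the vector $y$ stays a nonnegative multiple of $\Psi(x/r)$ and its norm does not decrease. The steps starting from $c\in[8,10]$ have total learning rate at least $1$, so afterwards $\|y\|\ge\epsilon r/3$.

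*Amplification.* A step starting from $c\in[18,\bar c]$ adds exactly $\eta/2$ to $c$ and $\eta\min\{\|y\|,1/2\}$ to $\|y\|$. There are at least $T'-s-118/\eta$ such steps. Afterwards,

$$\|y\|\ge\min\Big\{\frac12,\ \frac{\epsilon r}3e^{-118}(1+\eta)^{T'-s}\Big\}\ge2\kappa.$$

*Timing.* While $c<\bar c+8$, the clock advances by exactly $\eta/2$ unless $c\in[0,18]\cup[\bar c,\bar c+8]$. The exceptional steps have total learning rate at most $106$, so they delay the clock by less than $27$. If $c_{T'}<\bar c+8$, we would get $c_{T'}\ge\eta(T'-s)/2-27=\bar c+13$, a contradiction. Therefore

$$u_T\ge4+\eta(T-T')/4.\tag{10}$$

*The final phase.* We claim that $\|y_t\|\ge\kappa\max\{2,1+u_t\}$ whenever $u_t\ge0$. This holds at the first such time, when $u_t\le3/4$. While it holds, the cutoff in $\Gamma_z$ is inactive, so

$$\nabla F_3=\big(g'(u)\pi_z(y),\ 0,\ g(u)\nabla\pi_z(y)\big),\qquad(\nabla\pi_z(y))_\varsigma=\frac{2(\varsigma_z-\pi_z(y))\,y_\varsigma}{\|y\|^2}.\tag{11}$$

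The vector $\nabla\pi_z(y)$ is orthogonal to $y$. Thus a step increases $\|y\|$ by at least $\eta\|\nabla H_2(y)\|\ge\eta\kappa$, while it increases $u$ by at most $3\eta/4$. The claim follows by induction.

By (11), a step with batch $B$ in this phase multiplies $y_\varsigma$ by

$$1+\eta\frac{\|\nabla H_2(y)\|}{\|y\|}+\frac{2\eta\epsilon g(u)}{b\|y\|^2}\sum_{i\in B}(\varsigma_{z_i}-\pi_{z_i}(y)).$$

This factor is positive, since $g(u)\le\|y\|^2$ and $\epsilon<1/2$. It is nondecreasing in $\varsigma$ and involves only the coordinates that occur in $\mathcal S$. So the probability vector $(y_\varsigma^2/\|y\|^2)_\varsigma$ is the product measure with means $\sin^2\alpha(x_j/r)$, reweighted by a positive nondecreasing function of those coordinates.

Harris's inequality (Harris 1960) states that two nondecreasing functions on $\{0,1\}^N$ have nonnegative covariance under a product measure. Hence, throughout this phase,

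$$\pi_j(y_t)\ge\sin^2\alpha(x_j/r).\tag{12}$$

Equality holds if $j$ does not occur in $\mathcal S$, or if the right side is $0$ or $1$.

*The gap.* Let $d_j=\pi_j(y_T)-\sin^2\alpha(0)$. These numbers are nonnegative and vanish outside the sample, so $\frac1N\sum_jd_j\le\frac1{2n}\sum_id_{z_i}$. It follows that

$$(L_{\mathcal D}-L_{\mathcal S})(\theta_T)\ge\frac{\epsilon\,g(u_T)}{2n}\sum_id_{z_i}.$$

Each index lies outside $U_s$ with probability $p_s$. By (8), (10) and (12),

$$\mathrm{gap}_T\gtrsim\zeta\,(1+\eta(T-T'))\,p_s\,\big(\sin^2\alpha(\delta/r)-\sin^2\alpha(0)\big).\tag{13}$$

**Step 4: Proof of (a).** Choose

$$\alpha(\xi)=\tfrac\pi4+\tfrac12\arctan\xi,\quad T'=T,\quad r=\max\{\delta,1/Q_s\},\quad\kappa_0=1,\quad\zeta=\sigma\kappa^2.$$

By (9), $\hat\sigma(\theta)\le K\epsilon\sigma\le\sigma$ everywhere. We have $\sin^2\alpha(\xi)-\frac12=\xi/(2\sqrt{1+\xi^2})$ and $\delta/r=\min\{1,\epsilon D_s\}$. So (13) gives (a).

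**Step 5: Proof of (b).** Write $v=v_s$ and choose

$$\alpha(\xi)=\tfrac\pi2\psi(4\xi),\quad r=\delta,\quad\kappa_0=\min\{\sqrt v,\epsilon D_s\},\quad\zeta=\kappa^2\le v.$$

Let $T'$ be the least integer in $[s+120W,T]$ with $\delta(1+\eta)^{T'-s}\ge\sqrt v$, and let $T'=T$ if there is none. The last factor in (13) equals $1$.

If $\epsilon D_s<\sqrt v$, then $\zeta\asymp D_s^2\ge v\log(1+D_s^2/v)$. Otherwise $\zeta\asymp v$. In that case, the minimality of $T'$ and $\delta\le\sqrt v$ give $\delta(1+\eta)^{T'-s}\lesssim\sqrt v$, so $\log(1+D_s^2/v)\lesssim1+\eta(T-T')$. In both cases, (13) gives the gap claimed in (b).

It remains to check that $\sigma_t\le\sigma$. The contribution of $F_1$ is at most $K\epsilon\sigma$ by (9). For $F_3$ we distinguish two cases.

*The case $v>\eta$.* Here $v^2p_sq_s\le\sigma^2$. The value $z_i$ occurs in $k$ prescribed batches with probability at most $p_k(1+\frac{n-1}N)\le2p_k$. Recording lasts at most $s+2\sigma/\eta\le3s$ steps. By (12), in the final phase:

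- $\pi_{z_i}\ne1$ requires $i\in U_s$, which has probability $q_s$.
- $\pi_{z_i}\ne0$ requires that $z_i$ be recorded, which has probability at most $2p_{3s}\le6p_s$.
- $0<\pi_{z_i}<1$ requires that $i\in U_s$ and that $z_i$ occur in the next $\lfloor2\sigma/\eta\rfloor$ batches. These events are independent, so the probability is at most $4h\sigma q_s\le8\sigma p_sq_s$.

The empirical variance of numbers in $[0,1]$ is at most the fraction different from $0$, and also at most the fraction different from $1$. So the first component of (11) has expected empirical variance at most $Kv^2\min\{p_s,q_s\}\le K\sigma^2$.

The last component of (11) vanishes when $\pi_z\in\{0,1\}$, and its squared norm is at most $4\kappa^2\le4v$. Its expected empirical variance is therefore at most $32v\sigma p_sq_s\le32\sigma^2$. Hence $\sigma_t\le K\epsilon\sigma\le\sigma$.

*The case $v=\eta$.* Here $\sigma\le\eta$, so recording ends at step $s$, and every $\pi_j$ is $0$ or $1$. Also, $\partial_cF_1=0$ at every iterate. Thus $(c_t,\|y_t\|)$ is deterministic up to the first time $u_t\ge0$. The value $u_*\in[0,3/4]$ of $u_t$ at that time does not depend on $g$. We take

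$$g(u)=\frac{\zeta\eta}2\sum_{k\ge0}\psi\Big(\frac{8(u-u_*)}\eta-4k\Big).$$

This satisfies (8), because $\zeta\le\eta$. Its derivative vanishes at all points $u_*+k\eta/2$. By (11) and induction, $u_t$ visits exactly these points, and $\nabla F_3=0$ at every iterate. So $F_3$ contributes no noise. $\square$

### A.3 Proof of Theorem 2

We keep the normalization of Appendix A.2, and set $E_0=0$ in case (ii). Extend $p_t$, $q_t$ and $Q_t$ to real $t\ge0$ by their formulas, writing $q_t=e^{-\lambda t}$. Put

$$m_t^{(1)}=\min\{p_t,\sigma\sqrt{p_t/q_t}\},\qquad m_t^{(2)}=\eta p_t,\qquad m_t=\max\{m_t^{(1)},m_t^{(2)}\}=p_tv_t,$$

$$\phi_t=\frac{\sigma^2}n\Big(Q_t+\frac\eta bQ_t^2\Big)=h(\sigma D_t+D_t^2).$$

The right side of (4) is within a factor $2$ of $\mathcal R=\eta\sum_{t=1}^T\min\{m_t,\phi_t\}$. Since $p_t/t$ is nonincreasing,

$$m_t\le m_{t'}\le\frac{t'}te^{\lambda(t'-t)}m_t\qquad(0<t\le t').\tag{14}$$

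Also $(1+\eta)^{-2}\le\phi_{t+1}/\phi_t\le(1+\eta)^{-1}$, so $e^{-4}\le\phi_{t+W}/\phi_t\le1/2$.

**Short runs.** Suppose that $T\le(240+2E_0)W$. Then $\phi_t\asymp\sigma^2/n$ and $m_t\ge\sigma/n$ for $1\le t\le T$. So $\mathcal R\asymp\sigma^2\eta T/n$. The second entry of $\Phi_{0,T}$ gives $\mathcal G\lesssim\sigma^2\eta T/n$.

Conversely, let $z$ be uniform on the standard basis of $\mathbb R^2$, with $\ell(\theta,z)=-\sigma\langle\theta,z\rangle$ and $\theta_0=0$. Then $\hat\sigma\le\sigma$ and $\mathrm{gap}_T=\sigma^2\eta T/(2n)$.

**Long runs.** Now suppose that $T>(240+2E_0)W$. In both cases of the theorem, $h\le1/2$. Hence $\lambda\le2b/n$ and $\lambda W\le4h$. Let $\Lambda_s=\min\{\sigma^{-2},2/q_s\}$. For integers $s\le T$, we claim that

$$\omega_s\lesssim m_s,\qquad h\log(e\Lambda_s)\lesssim1.\tag{15}$$

In case (i), $q_s\ge e^{-2E_0}$. So $\Lambda_s\lesssim1$, and (2) gives $\omega_s\lesssim p_s/n\le\eta p_s$. In case (ii), (2) and $\omega_s\le\sqrt{\omega_s}$ give $\omega_s\le2m_s^{(1)}$, and $h\log(e/\sigma^2)\le1$ by hypothesis. This proves (15).

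In Definition 1 we have $\nu_k\le\nu:=\sigma\sqrt{\Lambda_s}$. With $Q=(1+\eta)^{t-s}$, summing geometric series gives $A\le\nu Q/n$ and $V\le\nu^2\eta Q^2/(nb)$. Since $1/n\le\eta/b$, we get $\Phi_{s,t}\lesssim\Lambda_s\phi_{s+T-t}$. Theorem 1 therefore gives, for $s,t\le T$,

$$|\mathrm{gap}_t-\mathrm{gap}_{t_0}|\lesssim\eta(t-t_0)\,m_s+\mathbf 1\{s<t\}\,\Lambda_s\,\phi_{s+T-t}.\tag{16}$$

Let $\tau$ be the least integer $t\ge W$ with $\phi_t\le2m_t$. Since $\phi_T\le2\sigma^2/n\le2m_T$, we have $\tau\le T$.

**The case $\tau=W$.** Geometric decay gives $\mathcal R\le\phi_0\lesssim\phi_W$. The terms with $W\le t\le2W$ give $\mathcal R\gtrsim\phi_W$. By (16) with $s=t_0=0$ and $t=T$, we have $\mathcal G\lesssim\phi_W$.

For the lower bound, $\phi_W\le2m_W$ implies $D_W^2\le4v_W\le4$. The two parts of Lemma 2 with $s=W$ then give $\mathcal G\gtrsim h(\sigma D_W+D_W^2)=\phi_W$.

**The case $\tau>W$.** We have $\phi_t>m_t$ for integers $t<\tau$. Also $\phi_\tau\ge\phi_{\tau-1}/4>m_{\tau-1}/2$, so $\phi_\tau\asymp m_\tau$ by (14). Put

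$$\mathcal J=\eta\int_0^\tau m_t\,dt,\qquad j=\lceil\log_2\Lambda_\tau\rceil+1.$$

Then $j\le3+2\lambda\tau$, so $jW\le7\tau$. By (15), $\lambda jW\lesssim1$. Hence $\Lambda_{\tau+jW}\lesssim2^j$, and (14) gives $m_t\asymp m_\tau$ on $[\tau-jW/14,\ \tau+jW]$. In particular, $jm_\tau\lesssim\mathcal J$. It follows that

$$\mathcal J\le\eta\sum_{t=1}^\tau m_t\lesssim\mathcal R\le\mathcal J+2\phi_\tau\lesssim\mathcal J.$$

It remains to show that $\mathcal G\asymp\mathcal J$.

*Upper bound.* For $k\ge0$, let

$$T_k=(T-2kW)_+,\qquad s_k=\min\{T,(\tau+(j-k)W)_+\}.$$

For each $k$ with $T_k>0$, apply (16) with $(s,t_0,t)=(s_k,T_{k+1},T_k)$. If $s_k=T$, its last term vanishes. Otherwise $s_k+T-T_k\ge\tau+(j+k)W$, so that term is $\lesssim2^j2^{-j-k}\phi_\tau$. Summing over $k$ and using the monotonicity of $m$,

$$|\mathrm{gap}_T|\lesssim(j+1)m_\tau+\sum_{i\ge1}m_{(\tau-iW)_+}+\phi_\tau\lesssim\mathcal J.$$

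*Lower bound.* Choose $\tilde m\in\{m^{(1)},m^{(2)}\}$ with $\eta\int_0^\tau\tilde m_t\,dt\ge\mathcal J/2$. The function $\tilde m$ is continuous, increasing and zero at $0$. It is log-concave, because $\log p_t$ is concave and $\log q_t$ is linear. Take $l\in(0,\tau)$ with $\tilde m_{\tau-l}=\tilde m_\tau/2$. Then $\tilde m_{\tau-il}\le2^{-i}\tilde m_\tau$ for integers $0\le i\le\tau/l$. So $\mathcal J\le8\eta l\,m_{\tau-l}$.

Let

$$s=\min\{T-120W,\ \max\{W,\lceil\tau-l\rceil\}\}.$$

Then $W\le s\le\tau$ and $l\le\tau-s+W$. Since $T-120W\ge T/2$, (14) gives $m_{\tau-l}\lesssim m_s$. Thus

$$\mathcal J\lesssim m_s\,(1+\eta(\tau-s)).\tag{17}$$

Finally,

$$h(\sigma D_\tau+D_\tau^2)=\phi_\tau\gtrsim m_s\ge hv_s/2.$$

As $\sigma\le v_s\le1$, this forces $D_\tau^2\gtrsim v_s$. Hence $D_s^2/v_s\gtrsim(1+\eta)^{2(\tau-s)}\ge4^{\eta(\tau-s)}$. Lemma 2(b) and (17) give

$$\mathcal G\gtrsim m_s\log(1+D_s^2/v_s)\gtrsim m_s(1+\eta(\tau-s))\gtrsim\mathcal J.\qquad\square$$

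### A.4 Proof of Proposition 1

Normalize as in Appendix A.2. Use the instance of Step 5 with $v$ replaced by $1$ and with $g(u)=\zeta u\psi(u)$. Step 2 and the description of the trajectory in Step 3 hold for every batch sequence.

Every example is now recorded by step $s$, so (13) holds with $p_s$ replaced by $1$. The computation at the start of Step 5 gives $\mathrm{gap}_T\gtrsim\log(1+D_s^2)$.

By (12), $\pi_{z_i}=1$ for all $i$ throughout the final phase. So, by (11), $\nabla F_3$ is the same for all training examples. Only $F_1$ produces noise, and $\sigma_t\le K\epsilon\sigma\le\sigma$. Undoing the normalization completes the proof. $\square$
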